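# Entropic Decomposition at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splitting method is given for minimizing the sum of two closed convex functions of a probability vector or a density matrix. One function is assumed to be $L$-Lipschitz in the $\ell_1$ (trace) norm, and each domain must contain a positive definite point. An iteration solves one subproblem per function exactly, with a linear term and the ordinary relative entropy as the prox term. The linear terms come from the logarithm of a complex matrix whose imaginary part records the disagreement between the subproblems. After $k$ iterations the error is at most $2L(1+\Delta)/k$ in every dimension, where $\Delta$ is the relative entropy of a solution with respect to the starting point. For $3\le\Delta\le k$ and simplices of large dimension, the order $L\Delta/k$ cannot be improved, even by randomized methods with other prox terms. The method yields accelerated versions of alternating information projections and of the entropic proximal step, and an alternating direction method with exponential penalties.

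**Key words.** Convex programming, decomposition, relative entropy, Bregman projections, exponential multiplier methods, oracle complexity.

## 1 Introduction

We study the problem

$$\text{minimize}\quad F(x):=h(x)+f(x),\tag{1.1}$$

in which $h,f:\mathbb E\to(-\infty,+\infty]$ are closed proper convex functions that can only be handled separately, and $x$ is a probability vector or a density matrix.

To cover both cases, let $\mathbb E$ be the space of Hermitian $n\times n$ matrices with a fixed block-diagonal pattern, with $\langle x,y\rangle=\operatorname{tr}xy$ and the trace norm $\|\cdot\|_1$. Diagonal matrices give $\mathbb R^n$ with the $\ell_1$ norm. Let $\mathbb E_+$ and $\mathbb E_{++}$ denote the positive semidefinite and positive definite elements, and let $S=\{x\in\mathbb E_+:\operatorname{tr}x=1\}$. The *relative entropy* is

$$D(x,y)=\operatorname{tr}(x\log x-x\log y-x+y),\qquad x\in\mathbb E_+,\ y\in\mathbb E_{++},$$

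with $D(x,y)=+\infty$ for $x\notin\mathbb E_+$. We use two assumptions.

**(A1)** Each of $\operatorname{dom}h$ and $\operatorname{dom}f$ meets $\mathbb E_{++}$.

**(A2)** $\operatorname{dom}h\subset S$, and $f(x)\le f(x')+L\|x-x'\|_1$ for all $x\in\operatorname{dom}h$ and $x'\in\mathbb E_+$.

The inequality in (A2) holds if $f$ is $L$-Lipschitz on $\mathbb E_+$, or if it is $L$-Lipschitz on $S$ and infinite elsewhere.

Kiwiel, Rosa and Ruszczyński [KRR95] solve problems of the form (1.1) by *alternating linearization*. They minimize $h$ and $f$ in turn, replacing the other function by a linear term and adding a Euclidean prox term. On $S$ the natural subproblems are instead

$$\min_x\ \{\psi(x)+\langle c,x\rangle+\rho D(x,\bar x)\},\qquad \psi\in\{h,f\}.\tag{1.2}$$

For instance, a row or column scaling of a matrix is a subproblem of this kind.

Two separate gains over the subgradient method are well known. Exact Euclidean subproblems improve the rate from $k^{-1/2}$ to $k^{-1}$ [HeY12, WoS16], but the Euclidean Lipschitz constant of $f$ may be $\sqrt n\,L$. The entropy removes this power of $n$ from subgradient methods [NeY83], but leaves the rate at $k^{-1/2}$. We show that the subproblems (1.2) deliver both gains at once. Under (A1)–(A2), starting from $x_0\in S\cap\mathbb E_{++}$, our method uses $k$ subproblems for each function to find a point $\bar x_h$ with

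$$F(\bar x_h)-\min F\le\frac{2L(1+\Delta)}{k},\qquad \Delta=D(x^*,x_0),\tag{1.3}$$

for any minimizer $x^*$. If $x_0=I/n$, then $\Delta\le\ln n$. For $3\le\Delta\le k$ and large $n$, the bound is optimal on the simplex up to an absolute constant.

**Example 1.1.** Let $C_1,C_2\subset S$ be closed convex sets, each meeting $\mathbb E_{++}$, with a common point $x^*$. For their indicator functions, (1.2) is an information projection. The classical analysis of alternating projections [Bre67, Csi75], combined with Pinsker's inequality, gives points of $C_1$ and $C_2$ at distance $\epsilon$ after $O(1+\Delta/\epsilon^2)$ projections. Our method needs at most $\lceil 2(1+\Delta)/\epsilon\rceil$ projections on each set, and it requires no knowledge of $\Delta$.

**Example 1.2.** Suppose two blocks of variables are linked by $n$ linear inequalities, or by a linear matrix inequality of order $n$. For the dual problem, (1.2) amounts to minimizing an exponential augmented Lagrangian [TsB93] over one block. If the subproblems are solvable, and bounds on a solution and a multiplier are known, we obtain an alternating direction method whose *largest* constraint violation is $O(\ln n/k)$.

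Several lines of work have similar aims. The Bregman alternating direction method [WaB14] and the nonlinear primal-dual method [ChP16] have $O(1/k)$ estimates. These measure the multiplier by the Euclidean norm or by a strongly convex kernel, which under (A2) costs a power of $n$. Accelerated alternating minimization [GDTG21] also carries such a factor. A direct Bregman analogue of Douglas–Rachford splitting is studied in [MXZ25] under additional assumptions.

The closest work is Sherman's area convexity [She17]. As sharpened by Jambulapati and Tian [JaT23], it gives the rate $O(\ln n/k)$ for explicit bilinear games between a box and a simplex. The latter paper also treats games between a box and the density matrices. These methods use the matrix of the game and take weighted Euclidean steps on the box. We know of no earlier bound like (1.3) for general functions accessed through (1.2), even in $\mathbb R^n$.

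Our main device is to evaluate the entropy at a *complex* matrix. Its real part is the current point, and its imaginary part is the sum of all previous steps taken with alternating signs. The ingredients have a history. The function $\operatorname{Re}(z\log z)$ occurs in the $L\log L$ inequality for conjugate functions [Pic72]. Potentials that are convex along two alternating directions are due to Burkholder [Bur84], and were brought to online learning in [FRS17]. Our use of delayed gradients follows [Pop80], and we estimate the delay as in [CST21].

Section 2 establishes two inequalities for the complex entropy. The method is stated in §3 and analyzed in §4. Sections 5–7 treat the proximal step, the dual method and stochastic programming. The lower bound is proved in §8.

## 2 Complex extension of the entropy

For $a=x+iw$ with $x,w\in\mathbb E$, write $\operatorname{Re}a=x$ and $\operatorname{Im}a=w$. If $x\in\mathbb E_{++}$, the spectrum of $a$ lies in the open right half-plane. Hence the principal logarithm $\log a\in\mathbb E+i\mathbb E$ exists, and

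$$\omega(a)=\operatorname{tr}(a\log a-a)$$

is holomorphic on $\mathbb E_{++}+i\mathbb E$, with $\omega'(a)[z]=\operatorname{tr}(z\log a)$. On $\mathbb E_{++}$ the function $\omega$ is real and convex, and $D$ is its Bregman distance. Put $|p|_x^2=\omega''(x)[p,p]$ for $p\in\mathbb E$.

The first lemma bounds the Hessian at $x+iw$ by the Hessian at $x$, however large $w$ is.

**Lemma 2.1.** *For $x\in\mathbb E_{++}$ and $w,p,q\in\mathbb E$,*

$$-|q|_x^2\ \le\ \operatorname{Re}\,\omega''(x+iw)[p+iq,\,p+iq]\ \le\ |p|_x^2.\tag{2.1}$$

**Proof.** Let $a=x+iw$ and $z=p+iq$. Give the complex matrices the inner product $(y,y')=\operatorname{tr}(y^*y')$ and the associated norm $\|\cdot\|_2$. For $s\in[0,1]$ define the operator $\mathcal A_sy=s\,ay+(1-s)\,ya$. Define $\mathcal X_s$ and $\mathcal W_s$ in the same way from $x$ and $w$. Then $\mathcal A_s=\mathcal X_s+i\mathcal W_s$, where $\mathcal X_s$ is positive definite and $\mathcal W_s$ is self-adjoint. In particular, $\mathcal A_s$ is invertible.

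The derivative of the logarithm at $a$ equals $\int_0^1\mathcal A_s^{-1}ds$. Indeed, suppose $a$ is diagonalizable, with eigenvalues $\alpha_j$. In an eigenbasis both operators multiply the $(j,l)$ entry by the divided difference of the logarithm, which is $\int_0^1(s\alpha_j+(1-s)\alpha_l)^{-1}ds$. The general case follows by continuity. Thus

$$\omega''(a)[z,z]=\int_0^1(z^*,\mathcal A_s^{-1}z)\,ds.\tag{2.2}$$

The operator $\mathcal K=\mathcal X_s^{-1/2}\mathcal W_s\mathcal X_s^{-1/2}$ is self-adjoint, so $\mathcal U=(I-i\mathcal K)(I+i\mathcal K)^{-1}$ is unitary. Since $\mathcal U=2(I+i\mathcal K)^{-1}-I$, we have

$$2\mathcal A_s^{-1}-\mathcal X_s^{-1}=\mathcal X_s^{-1/2}\,\mathcal U\,\mathcal X_s^{-1/2}.$$

The Cauchy–Schwarz inequality and the parallelogram law give

$$\begin{aligned}
\big|(z^*,(2\mathcal A_s^{-1}-\mathcal X_s^{-1})z)\big|
&\le\tfrac12\|\mathcal X_s^{-1/2}(p-iq)\|_2^2+\tfrac12\|\mathcal X_s^{-1/2}(p+iq)\|_2^2\\
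&=(p,\mathcal X_s^{-1}p)+(q,\mathcal X_s^{-1}q).
\end{aligned}$$

Integrating, and using (2.2) at $a$ and at $x$, we get

$$\big|2\omega''(a)[z,z]-\omega''(x)[z,z]\big|\le|p|_x^2+|q|_x^2.$$

The bilinear form $\omega''(x)$ is real on $\mathbb E\times\mathbb E$, so $\operatorname{Re}\omega''(x)[z,z]=|p|_x^2-|q|_x^2$. Taking real parts proves (2.1). □

Disagreement between the subproblems will be measured by

$$\Pi(x,w)=\omega(x)-\operatorname{Re}\omega(x+iw),\qquad x\in\mathbb E_{++},\ w\in\mathbb E.$$

**Lemma 2.2.** *The function $\Pi$ is jointly convex, and for every $\theta\in(0,\pi/2)$,*

$$\Pi(x,w)\ge\theta\|w\|_1+(\ln\cos\theta)\operatorname{tr}x.$$

**Proof.** The right inequality in (2.1) says that the Hessian of $\Pi$ is positive semidefinite.

The value of $\Pi$ is unchanged when $x$ and $w$ are conjugated by the same block-diagonal unitary matrix, so we may take $w$ diagonal. Averaging over conjugations by diagonal matrices with entries $\pm1$ fixes $w$ and replaces $x$ by its diagonal part. By convexity,

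$$\Pi(x,w)\ge\Pi(\operatorname{diag}x,w)=\sum_j\big(w_{jj}\beta_j+x_{jj}\ln\cos\beta_j\big),\qquad\beta_j=\arctan\frac{w_{jj}}{x_{jj}}.$$

The angle $\beta_j$ maximizes the concave function $\beta\mapsto w_{jj}\beta+x_{jj}\ln\cos\beta$ on $(-\pi/2,\pi/2)$. Replacing it by $\pm\theta$, with the sign of $w_{jj}$, gives the result. □

## 3 The entropic alternating linearization method

We number the subproblems by $t=1,2,\ldots$, so that iteration $k$ consists of subproblems $2k-1$ and $2k$. Put $(\psi_t,\sigma_t)=(h,+1)$ for odd $t$ and $(\psi_t,\sigma_t)=(f,-1)$ for even $t$.

**Algorithm 3.1.**

**Step 0:** Choose $x_0\in\mathbb E_{++}$, $L>0$ and $\theta\in(0,\pi/2)$. Set $\gamma=L/(2\theta)$, $a_0=x_0$, $\ell_0=\log x_0$ and $t=1$.

**Step 1:** Compute

$$\ell_t=\operatorname{Re}\log a_{t-1}+\sigma_t\operatorname{Im}\log a_{t-1}.\tag{3.1}$$

**Step 2:** Let $x_t$ solve

$$\min_x\ \{\psi_t(x)+\gamma\langle\ell_t-\ell_{t-1},x\rangle+5\gamma D(x,x_{t-1})\}.\tag{3.2}$$

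**Step 3:** Set

$$a_t=a_{t-1}+(1+i\sigma_t)(x_t-x_{t-1}).\tag{3.3}$$

**Step 4:** If $t=2k$, form $\bar x_h=\frac1k\sum_{j=1}^kx_{2j-1}$ and $\bar x_f=\frac1k\sum_{j=1}^kx_{2j}$. Return to Step 1 with $t+1$ in place of $t$.

**Remark 3.2.** Under (A1) the algorithm is well defined. The function $D(\cdot,x_{t-1})$ is strictly convex and grows superlinearly, so (3.2) has a unique solution. By (A1) the sum rule for subdifferentials applies [Roc70, Thm 23.8]. Since $D(\cdot,x_{t-1})$ has no subgradients on the boundary of $\mathbb E_+$, we get $x_t\in\mathbb E_{++}$, and

$$g_t:=-\gamma\big[\ell_t-\ell_{t-1}+5(\log x_t-\log x_{t-1})\big]\tag{3.4}$$

belongs to $\partial\psi_t(x_t)$. Also $\operatorname{Re}a_t=x_t$, so $\log a_t$ exists.

**Remark 3.3.** Apart from the subproblem, a step needs one complex logarithm. In $\mathbb R^n$ this is $O(n)$ work, since componentwise $\ell_t=\ln|a_{t-1}|+\sigma_t\arg a_{t-1}$. Unlike in [KRR95], the slope in (3.2) need not be a subgradient of the other function. Its role is seen by replacing $\omega(a)$ with $\frac12\operatorname{tr}a^2$, and hence the logarithm with the identity. Then $\ell_t-\ell_{t-1}=2\sigma_t\operatorname{Im}a_{t-2}$ for $t\ge2$. This is an accumulated residual, like the multiplier of an alternating direction method.

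## 4 Convergence

The first two lemmas do not involve $h$ or $f$. In them, $x_0,x_1,\ldots$ is an *arbitrary* sequence in $\mathbb E_{++}$, and $a_t,\ell_t,g_t$ are defined by Step 0, (3.1), (3.3) and (3.4).

For $t\ge0$ and $x\in\mathbb E_{++}$ put

$$\begin{gathered}
a_t(x)=a_t+(1+i\sigma_{t+1})(x-x_t),\qquad R_t(x)=5\omega(x)+\operatorname{Re}\omega(a_t(x)),\\
\xi_t=5\log x_t+\ell_t,\qquad V_t=R_t(x_t)-\langle\xi_t,x_t\rangle-2D(x_t,x_{t-1}),
\end{gathered}$$

where $x_{-1}=x_0$. Then $\operatorname{Re}a_t(x)=x$ and $a_t(x_{t+1})=a_{t+1}=a_{t+1}(x_{t+1})$. Together with (3.4), this gives

$$R_t(x_{t+1})=R_{t+1}(x_{t+1}),\qquad\xi_{t+1}=\xi_t-g_{t+1}/\gamma.\tag{4.1}$$

**Lemma 4.1.** *For all $t\ge0$ and $x\in\mathbb E_{++}$,*

$$R_t(x)-\langle\xi_t,x\rangle\ge V_t+2D(x,x_t).$$

**Proof.** By (2.1) with $q=\sigma_{t+1}p$, the function $R_t-4\omega$ is convex. Hence, with $e_t=\nabla R_t(x_t)-\xi_t$,

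$$R_t(x)-\langle\xi_t,x\rangle\ge R_t(x_t)-\langle\xi_t,x_t\rangle+\langle e_t,x-x_t\rangle+4D(x,x_t).$$

It therefore suffices to show that

$$\langle e_t,x_t-x\rangle\le2D(x_t,x_{t-1})+2D(x,x_t).\tag{4.2}$$

Differentiation gives

$$\nabla R_t(x_t)=5\log x_t+\operatorname{Re}\log a_t-\sigma_{t+1}\operatorname{Im}\log a_t.$$

In particular $e_0=0$, which settles the case $t=0$.

For $t\ge1$ let $Q(x)=\sigma_t\operatorname{Im}\omega(a_{t-1}(x))$. Using $(1+i\sigma_t)^2=2i\sigma_t$, we find

$$\nabla Q(x)=\operatorname{Re}\log a_{t-1}(x)+\sigma_t\operatorname{Im}\log a_{t-1}(x),\qquad
Q''(x)[p,p]=2\operatorname{Re}\omega''(a_{t-1}(x))[p,p].$$

Since $\sigma_{t+1}=-\sigma_t$, the first formula and (3.1) show that $e_t=\nabla Q(x_t)-\nabla Q(x_{t-1})$. The second formula and (2.1) with $q=0$ show that $Q$ and $2\omega-Q$ are convex. So the Bregman distance of $Q$ satisfies $0\le D_Q\le2D$. The three-point identity

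$$\langle\nabla Q(x_t)-\nabla Q(x_{t-1}),x_t-x\rangle=D_Q(x_t,x_{t-1})+D_Q(x,x_t)-D_Q(x,x_{t-1})$$

now yields (4.2). □

**Lemma 4.2.** *For all $k\ge1$ and $u\in\mathbb E_+$,*

$$\frac1k\sum_{t=1}^{2k}\langle g_t,x_t-u\rangle+L\|\bar x_h-\bar x_f\|_1\le\frac Lk\,C_\theta(u),\tag{4.3}$$

*where*

$$C_\theta(u)=\frac3\theta D(u,x_0)+\frac12\|u-x_0\|_1-\frac{\ln\cos\theta}{2\theta}\operatorname{tr}u.$$

**Proof.** Both sides of (4.3) are continuous in $u$, so let $u\in\mathbb E_{++}$. Lemma 4.1 at $x=x_{t+1}$ and (4.1) give

$$V_{t+1}\ge V_t+\langle g_{t+1},x_{t+1}\rangle/\gamma.$$

Summing, and applying Lemma 4.1 once more with $t=2k$ and $x=u$, we obtain

$$R_{2k}(u)-\langle\xi_{2k},u\rangle\ge V_0+\frac1\gamma\sum_{t=1}^{2k}\langle g_t,x_t\rangle.$$

Here $\xi_{2k}=6\log x_0-\gamma^{-1}\sum_{t=1}^{2k}g_t$ and $V_0=6\omega(x_0)-6\langle\log x_0,x_0\rangle$. Moreover $R_{2k}(u)=6\omega(u)-\Pi(u,w)$, where

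$$w=\operatorname{Im}a_{2k}(u)=\sum_{t=1}^{2k}\sigma_t(x_t-x_{t-1})+u-x_{2k}=u-x_0+2k(\bar x_h-\bar x_f).$$

Substitution gives

$$\frac1\gamma\sum_{t=1}^{2k}\langle g_t,x_t-u\rangle+\Pi(u,w)\le6D(u,x_0).$$

By Lemma 2.2,

$$\Pi(u,w)\ge2k\theta\|\bar x_h-\bar x_f\|_1-\theta\|u-x_0\|_1+(\ln\cos\theta)\operatorname{tr}u.$$

Combine the last two inequalities and multiply by $\gamma/k=L/(2\theta k)$. □

Since $-\ln\cos(3/2)<3$, we have

$$C_{3/2}(u)\le2D(u,x_0)+\tfrac12\|u-x_0\|_1+\operatorname{tr}u.\tag{4.4}$$

We can now state the main result.

**Theorem 4.3.** *Suppose* (A1) *holds. Run Algorithm* 3.1 *with $x_0\in S\cap\mathbb E_{++}$, $\theta=3/2$ and any $L>0$. Then for every $k\ge1$ and $u\in S$:*

(i) $h(\bar x_h)+f(\bar x_f)+L\|\bar x_h-\bar x_f\|_1\le F(u)+2L\,[1+D(u,x_0)]/k$.

(ii) *If* (A2) *holds with this $L$, then* $F(\bar x_h)\le F(u)+2L\,[1+D(u,x_0)]/k$.

**Proof.** Assume $F(u)<\infty$. By Remark 3.2, $\langle g_t,x_t-u\rangle\ge\psi_t(x_t)-\psi_t(u)$. By convexity, the first term of (4.3) is then at least $h(\bar x_h)+f(\bar x_f)-F(u)$. Since $u,x_0\in S$, (4.4) gives $C_{3/2}(u)\le2D(u,x_0)+2$. This proves (i). Assertion (ii) follows by applying (A2) to $\bar x_h$ and $\bar x_f$. □

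For the indicator functions of Example 1.1, the iterates do not depend on $L$. Assertion (i) then reads $\|\bar x_h-\bar x_f\|_1\le2(1+\Delta)/k$, with $\bar x_h\in C_1$ and $\bar x_f\in C_2$.

The method of [KRR95] uses function values to adjust its prox coefficient and to ensure descent. Here they remove the need to know $L$. Run Algorithm 3.1 as in Theorem 4.3 with a trial constant $L'$, initially $L_0$. After each iteration, store $\bar x_h$ if it has the lowest value of $F$ so far. Then test whether

$$f(\bar x_h)\le f(\bar x_f)+L'\|\bar x_h-\bar x_f\|_1.\tag{4.5}$$

If the test fails, double $L'$ and restart from $x_0$.

**Corollary 4.4.** *Suppose* (A1)–(A2) *hold and $0<L_0\le L$. Let $\Delta=D(x^*,x_0)$ for a minimizer $x^*$. For every $\epsilon>0$, the stored point is $\epsilon$-optimal after at most $8L(1+\Delta)/\epsilon+\log_2(4L/L_0)$ iterations in total.*

**Proof.** The test cannot fail when $L'\ge L$. So there are at most $\log_2(4L/L_0)$ trial constants, and their sum is at most $4L$. If a run passes (4.5) at iteration $\lceil2L'(1+\Delta)/\epsilon\rceil$, then $\bar x_h$ is $\epsilon$-optimal by Theorem 4.3(i). Sum these run lengths. □

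## 5 Proximal step by restarts

Given $\bar x\in\mathbb E_{++}$ and $\mu>0$, consider the entropic proximal point

$$\hat x=\arg\min_x\ \{\Phi(x):=h(x)+f(x)+\mu D(x,\bar x)\}.$$

Its Euclidean counterpart is computed in [KRR95, §2]. For indicator functions it is the point sought by Dykstra's method with Bregman projections [BaL00]. We show that under (A1)–(A2) it can be approximated at the rate $O(k^{-2})$, with constants independent of $n$ and $\bar x$.

Put $h_\mu=h+\mu D(\cdot,\bar x)$. A subproblem (1.2) for $h_\mu$ is also a subproblem (1.2) for $h$, with a different linear term and the coefficient $\rho+\mu$.

**Algorithm 5.1.**

**Step 0:** Set $v_0=\arg\min h_\mu$, $\Delta_0=2L/\mu$ and $j=0$.

**Step 1:** Apply Algorithm 3.1 to $h_\mu$ and $f$, with $x_0=v_j$ and $\theta=\min\{1,\sqrt{\Delta_j}\}$, for

$$k_j=\big\lceil(10L/\mu)\max\{1,\Delta_j^{-1/2}\}\big\rceil$$

iterations.

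**Step 2:** Set $v_{j+1}=\bar x_h$ and $\Delta_{j+1}=\Delta_j/2$. Return to Step 1 with $j+1$ in place of $j$.

We need two standard properties of the relative entropy [Wat18, Ch. 5].

**Fact 5.2.** *For $u\in S$, the function $D(u,\cdot)$ is convex on $\mathbb E_{++}$, and $\|u-x\|_1^2\le2D(u,x)$ for $x\in S\cap\mathbb E_{++}$.*

**Theorem 5.3.** *Suppose* (A1)–(A2) *hold. Let $0<\epsilon<2L$ and $J=\lceil\log_2(2L/\epsilon)\rceil$. Then*

$$\Phi(v_J)-\Phi(\hat x)+\mu D(\hat x,v_J)\le\epsilon
\qquad\text{and}\qquad
\sum_{j<J}k_j\le\frac{35L}{\sqrt{\mu\epsilon}}+\Big(1+\frac{10L}{\mu}\Big)J.$$

**Proof.** If $x\in\mathbb E_{++}$ and $g\in\partial h_\mu(x)$, then $g-\mu(\log x-\log\bar x)\in\partial h(x)$. Consequently

$$h_\mu(\hat x)\ge h_\mu(x)+\langle g,\hat x-x\rangle+\mu D(\hat x,x).\tag{5.1}$$

As in Remark 3.2, $v_0\in S\cap\mathbb E_{++}$. Taking $x=v_0$ and $g=0$ in (5.1) gives

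$$\mu D(\hat x,v_0)\le h_\mu(\hat x)-h_\mu(v_0)\le f(v_0)-f(\hat x)\le2L.$$

Thus $D(\hat x,v_j)\le\Delta_j$ holds for $j=0$. Suppose it holds for some $j$.

We have $-\ln\cos\theta\le\theta^2$ for $\theta\le1$. If $\Delta_j\ge1$, then $C_\theta(\hat x)\le3\Delta_j+\frac32$. If $\Delta_j<1$, Fact 5.2 gives $C_\theta(\hat x)\le(3+2^{-1/2}+\frac12)\sqrt{\Delta_j}$. In both cases $C_\theta(\hat x)\le5\max\{\Delta_j,\sqrt{\Delta_j}\}$.

Now apply (4.3) with $u=\hat x$. Use (5.1) for odd $t$ and the subgradient inequality for even $t$. Convexity, Fact 5.2 and (A2) give

$$\Phi(v_{j+1})-\Phi(\hat x)+\mu D(\hat x,v_{j+1})\le\frac{L\,C_\theta(\hat x)}{k_j}\le\mu\Delta_{j+1}.$$

This continues the induction, and $\mu\Delta_J\le\epsilon$ proves the first assertion. For the second, use $k_j\le1+(10L/\mu)(1+\Delta_j^{-1/2})$. Since $\Delta_{J-1}>\epsilon/\mu$, the geometric sum satisfies $\sum_{j<J}\Delta_j^{-1/2}\le3.5\sqrt{\mu/\epsilon}$. □

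## 6 Dual application

We return to Example 1.2:

$$\min\ \{\varphi_1(y_1)+\varphi_2(y_2):\ A_1(y_1)+A_2(y_2)\preceq0\}.\tag{6.1}$$

Here $\varphi_1,\varphi_2$ are closed proper convex functions on Euclidean spaces, $A_1,A_2$ are affine maps into $\mathbb E$, and $n\ge2$. Let $b(t)=1$ for odd $t$ and $b(t)=2$ for even $t$.

**Algorithm 6.1.** Choose $r>0$ and $L>0$. Run Algorithm 3.1 with $x_0=rI/n$ and $\theta=3/2$, replacing Step 2 by the following.

**Step 2′:** With $b=b(t)$, put

$$X_t(y)=\exp\Big(\log x_{t-1}-\frac{\ell_t-\ell_{t-1}}5+\frac{A_b(y)}{5\gamma}\Big).$$

Find $y^t\in\operatorname{Arg\,min}_y\{\varphi_b(y)+5\gamma\operatorname{tr}X_t(y)\}$ and set $x_t=X_t(y^t)$.

We assume that these minima are attained, as they are when the $\varphi_b$ have bounded domains. After $k$ iterations let $\bar y_b$ be the average of the $y^t$ with $b(t)=b$. The constraint violation is

$$\nu=\max\{0,\lambda_{\max}(A_1(\bar y_1)+A_2(\bar y_2))\}.$$

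**Theorem 6.2.** *Suppose* (6.1) *has a solution $(y_1^*,y_2^*)$ with finite value $v^*$, and the spectral norm of $A_2(y_2^*)$ is at most $L$. Then*

$$\varphi_1(\bar y_1)+\varphi_2(\bar y_2)-v^*+r\nu\le\frac{2rL(1+\ln n)}k.$$

*If, in addition, there is a Lagrange multiplier of trace at most $r/2$, then $\nu\le4L(1+\ln n)/k$.*

**Proof.** By (3.4), $g_t=-A_b(y^t)$. The optimality condition in Step 2′ says that $y^t$ minimizes $\varphi_b+\langle x_t,A_b(\cdot)\rangle$. Hence

$$\langle g_t,x_t-u\rangle\ge\varphi_b(y^t)-\varphi_b(y_b^*)-\langle x_t,A_b(y_b^*)\rangle+\langle u,A_b(y^t)\rangle.$$

Since $(y_1^*,y_2^*)$ is feasible and $\bar x_h\succeq0$,

$$\langle\bar x_h,A_1(y_1^*)\rangle+\langle\bar x_f,A_2(y_2^*)\rangle\le\langle\bar x_f-\bar x_h,A_2(y_2^*)\rangle\le L\|\bar x_h-\bar x_f\|_1.$$

Lemma 4.2 and convexity therefore give, for all $u\in\mathbb E_+$,

$$\varphi_1(\bar y_1)+\varphi_2(\bar y_2)-v^*+\langle u,A_1(\bar y_1)+A_2(\bar y_2)\rangle\le L\,C_{3/2}(u)/k.$$

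If $\nu=0$, take $u=0$. Then (4.4) gives $C_{3/2}(u)\le\frac52r\le2r(1+\ln n)$. If $\nu>0$, let $u/r\in\mathbb E$ be the projector on an eigenvector for the largest eigenvalue. Then $D(u,x_0)=r\ln n$, and again $C_{3/2}(u)\le2r(1+\ln n)$. This proves the first assertion.

A multiplier of trace at most $r/2$ implies $\varphi_1(\bar y_1)+\varphi_2(\bar y_2)-v^*\ge-r\nu/2$, which gives the second. □

## 7 Application to stochastic programming

Consider a two-stage problem whose first-stage decision is a distribution, such as a portfolio:

$$\min_{y\in S}\ \sum_{j=1}^Np_j\varphi_j(y).$$

The scenario probabilities $p_j$ are positive. Each $\varphi_j$, which includes the recourse cost, is assumed convex and $L$-Lipschitz on $S$.

Work in the block-diagonal space $\mathbb E^N$, writing $x=(p_1y_1,\ldots,p_Ny_N)$. Let $h(x)=\sum_jp_j\varphi_j(y_j)$ if all $y_j\in S$, and $h(x)=+\infty$ otherwise. Let $f$ be the indicator of the nonanticipativity constraint $y_1=\cdots=y_N\in S$.

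Since $D(x,x')=\sum_jp_jD(y_j,y_j')$, the subproblem for $h$ splits into one entropic subproblem per scenario. The subproblem (1.2) for $f$ is solved by a geometric mean:

$$y\ \propto\ \exp\sum_jp_j(\log\bar y_j-c_j/\rho).$$

Algorithm 3.1 thus becomes an entropic relative of scenario aggregation [RoW91].

Start from $y_j=I/n$, and let $\tilde y$ be the common decision in $\bar x_f$. The Lipschitz property gives $\sum_jp_j\varphi_j(\tilde y)\le h(\bar x_h)+L\|\bar x_h-\bar x_f\|_1$. Every nonanticipative $u$ has $D(u,x_0)\le\ln n$. By Theorem 4.3(i), the error of $\tilde y$ is at most $2L(1+\ln n)/k$, whatever the number of scenarios and their probabilities.

## 8 Lower bound

Let $\mathbb E=\mathbb R^n$ and let $x_0$ be the uniform distribution. Call $h$ *admissible* if it is closed, proper and convex with $x_0\in\operatorname{dom}h\subset S$. Call $f$ admissible if it is convex and $L$-Lipschitz on $\mathbb R^n$ in the $\ell_1$ norm. Admissible pairs satisfy (A1)–(A2).

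We allow much more than (1.2). A *call* names one function $\psi\in\{h,f\}$ and a set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ that meets the graph of $\partial\psi$ for every admissible $\psi$. A *valid answer* is any triple $(x,g,\psi(x))$ with $(x,g)\in\Gamma$ and $g\in\partial\psi(x)$. This covers the subproblems (1.2) and the evaluation of $f$ with a subgradient. It also covers minimizing $\psi+\varphi$ for any finite convex $\varphi$ of superlinear growth, with $\Gamma$ the graph of $-\partial\varphi$. A *method* makes calls adaptively, possibly at random, and returns a point $x^{\rm out}$.

The proof hides a chain of linear functions, as in [NeY83, WoS16]. The chain is built from the classical double-or-nothing martingale, which shows that martingale transforms are unbounded in $L_1$.

**Theorem 8.1.** *Let $K$ be an integer, $3\le\Delta\le K$ and $n\ge2^{11}4^\Delta K^5$. For every method making at most $K$ calls, there are an admissible pair with $D(\cdot,x_0)\le\Delta$ on $\operatorname{dom}h$, and a rule for giving valid answers, such that with probability at least $1/2$,*

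$$F(x^{\rm out})-\min F\ge\frac{L\Delta}{12K}.$$

**Proof.** By scaling, let $L=1$. We construct a random instance on which each deterministic method has the stated error with probability at least $1/2$. Averaging over the random choices of a method then proves the theorem.

Let $m$ be the largest even integer not exceeding $\Delta$, so that $m\ge\max\{2,\Delta/2\}$. Put

$$G=\lceil(K+1)/m\rceil,\qquad T=mG,\qquad\delta=m/(24K^2).$$

Then $K+1\le T\le2K$. Let $n'\ge n/2$ be the largest multiple of $2^mG$ not exceeding $n$. Divide the first $n'$ coordinates into $G$ equal groups.

*The chain.* Start with $y_0=(\frac13,\ldots,\frac13)$. Process the groups one after another, each in $m$ knock-out rounds. Before round $l$ of a group, its surviving coordinates have the value $(-1)^{l-1}/3$. Pair them in index order, and choose a winner in each pair by an independent fair coin. The winner receives the value $(-1)^l/3$. The loser receives $(-1)^{l-1}$ and never changes again.

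Each round produces the next vector of a sequence $y_0,\ldots,y_T\in[-1,1]^n$. Let $\mathcal F_t$ be generated by the coins of the first $t$ rounds. The two coordinates of a pair change by $2/3$ in opposite, random directions, so $\{y_t\}$ is a martingale.

Let $C=\{x\in S:x_j\le2^{m+1}/n\text{ for all }j\}$. Then $x_0\in C$, and $D(\cdot,x_0)\le(m+1)\ln2\le\Delta$ on $C$.

Let $v\in C$ be $\mathcal F_r$-measurable. Each match after round $r$ changes $\langle y_t,v\rangle$ by a conditionally centered amount of modulus at most $\frac23\,2^{m+1}/n$. There are fewer than $n$ matches. Kolmogorov's maximal inequality for martingales gives

$$\mathbb P\Big(\max_{r\le t\le T}|\langle y_t-y_r,v\rangle|>\delta\ \Big|\ \mathcal F_r\Big)\le\frac{2\cdot4^m}{n\delta^2}\le\frac{288\cdot4^mK^4}{n}\le\frac1{4K}.\tag{8.1}$$

*The instance.* For $1\le j\le T$ define

$$h_j(x)=\max_{t\le j,\ t\text{ odd}}\{-\langle y_t,x\rangle-t\delta\}\quad\text{for }x\in C,\qquad h_j(x)=+\infty\quad\text{otherwise},$$

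$$f_j(x)=\min_{v\in C}\Big\{\|x-v\|_1+\max_{t\le j,\ t\text{ even}}\{\langle y_t,v\rangle-t\delta\}\Big\}.\tag{8.2}$$

These functions are admissible and nondecreasing in $j$. For $x\in C$ the minimum in (8.2) is attained at $v=x$, because $\|y_t\|_\infty\le1$. Take $h=h_T$ and $f=f_T$.

Let $u$ be uniform on the $n'/2^m$ coordinates that win all their $m$ matches. Then $u\in C$, and $u$ gives mass $1/G$ to each group. Since $m$ is even, $\langle y_t,u\rangle=\frac13$ for even $t$ and $\langle y_t,u\rangle=\frac13-\frac2{3G}$ for odd $t$. Hence

$$\min F\le F(u)\le-\frac2{3G}\le-\frac m{3K}.\tag{8.3}$$

*The answers.* Consider the run in which call $j$ is answered for $h_j$ or $f_j$, using a fixed selection rule. By induction, the first $j$ answers are $\mathcal F_j$-measurable.

Let $r\in\{j-1,j\}$ be the largest index occurring in the function used at call $j$. It is determined by $\mathcal F_{j-1}$, and the answer $(x,g)$ depends only on the first $r$ rounds. Put $v=x$ for a call to $h$. For a call to $f$, let $v$ attain the minimum in (8.2), again selected by a fixed rule.

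By (8.1), except with probability $1/(4K)$, we have $|\langle y_t-y_r,v\rangle|\le\delta$ for all $t\ge r$. In that case no affine piece with index $t\ge r+2$ of the same parity exceeds piece $r$ at $v$. The true function then agrees at $x$ with its minorant $h_j$ or $f_j$. So $g$ is a subgradient of the true function, and the answer is valid.

The output of this run is $\mathcal F_K$-measurable. If $x^{\rm out}\notin C$, then $F(x^{\rm out})=+\infty$. Otherwise, except with probability $1/(4K)$, the pieces with indices $K$ and $K+1$ give

$$F(x^{\rm out})\ge-|\langle y_{K+1}-y_K,x^{\rm out}\rangle|-(2K+1)\delta\ge-4K\delta=-\frac m{6K}.\tag{8.4}$$

The exceptional events have total probability at most $(K+1)/(4K)\le1/2$. Let the answering rule return the above answer whenever it is valid, and any valid answer otherwise. Outside the exceptional events the actual run coincides with the run just analyzed. Then (8.3) and (8.4) give an error of at least $m/(6K)\ge\Delta/(12K)$. □

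Theorems 4.3 and 8.1 show that, in the stated range, the minimax error after $K$ calls is of order $L\Delta/K$. Taking $\Delta=\frac14\ln n$ in Theorem 8.1 shows that over all admissible pairs it is of order $L\ln n/K$, provided $n$ is large and $\ln n\le K\le n^{1/10}$. In these ranges no other choice of subproblems improves on (1.2) by more than a constant factor.
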